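\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Deep Nonlinear Networks Stay Linear\\ for an Exponentially Long Time under Noisy Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that noisy gradient descent with weight decay traps a wide nonlinear network in a linear phase. Take any depth, a smooth odd activation, width $n$, random initialization and any temperature $T$ of order $1/n$. For a time $e^{cn}$ the network has the loss and the gradients of a deep linear network with stochastic neurons, up to an arbitrarily small error, so it cannot improve on the best linear predictor. This holds for Gaussian inputs of dimension proportional to $n$, where the neurons work in their nonlinear range, and for every fixed bounded data set. At small weight decay and matched temperature, Langevin dynamics does learn the target after a time $e^{Cn}$. The barrier is entropic. For one hidden layer we compute it exactly at low temperature: the logarithm of the nucleation time is an explicit constant times $n^2T$, so more noise makes the escape slower.
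\end{abstract}

Much of the theory of deep learning is a theory of deep linear networks. Ziyin and Ueda \cite{ZU} showed that such a network, with stochastic neurons and weight decay, leaves its trivial phase through a transition of second order for one hidden layer and of first order for more. They read the latent heat as the noise needed to leave a metastable state. They asked whether nonlinear networks have further phases, what part symmetry plays, and whether the latent heat picture can guide training. Later work has extended the classification of minimizers \cite{Landau,Ladewig}, and has attributed delayed learning, or grokking \cite{Power}, to thermally activated escape \cite{Ersoy} or to a first-order transition of the posterior \cite{Rubin}.

For wide nonlinear networks, an equivalence with linear models has been proved at the two ends of training. It holds for two-layer networks in the early stage of gradient descent \cite{Hu,Ba}. It holds at every depth for the Bayes-optimal posterior when the labels come from a wide random teacher \cite{Cui,Camilli}. A related Gaussian approximation underlies kernel renormalization \cite{Li,Pacelli}, and sampling experiments find that it fails when a few neurons condense \cite{TwoFluid}. These results leave open how long a network that starts at random stays linear when the target is nonlinear and easy to represent.

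In this work we determine that time scale. For fully connected networks with all layers trained by noisy gradient descent with weight decay,
\begin{enumerate}
\item we prove that, at every depth, the network stays in a linear phase for a time exponential in the width (Theorem~\ref{th:trap});
\item we prove that this phase is only metastable at small weight decay, since Langevin dynamics reaches the best loss of any finite network, up to a small error, after another exponential time (Theorem~\ref{th:learn});
\item we compute the exponent of the nucleation time for one hidden layer and find that it grows with the temperature (Theorem~\ref{th:exact}).
\end{enumerate}
The statements and proofs are in Section~\ref{app}. To our knowledge, no earlier result ties the training of a deep nonlinear network to a linear model over exponentially long times. The lower bound needs no hardness assumption. It applies with unlimited data and to a teacher of width one.

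\section*{Results}

\textbf{Formal framework}. A network with $D\ge1$ hidden layers of width $n$ has parameters $\theta=(W_1,\dots,W_{D+1})$ and computes
\begin{equation}
h_0=x\in\R^d,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f=z_{D+1}\in\R .
\end{equation}
Its loss is $L(\theta)=\frac12\E(f-y)^2$. The activation satisfies $\sigma(0)=0$ and has bounded continuous derivatives of orders one to five. The weights start as independent $\mathcal N(0,v_0/n)$ variables and follow
\begin{equation}\label{eq:gd}
\theta_{t+\eta}=\theta_t-\eta\big(\nabla L(\theta_t)+\gamma\theta_t\big)+\sqrt{2\eta T}\,\xi_t,\qquad T=\tau/n,
\end{equation}
with independent standard Gaussian $\xi_t$. By $\eta=0$ we mean the Langevin diffusion $d\theta=-(\nabla L+\gamma\theta)dt+\sqrt{2T}\,dB$. The scale $T=\tau/n$ is the one at which noise and weight decay keep the weights of the same order as at initialization. The constant $\tau>0$ may be arbitrarily small. We treat two kinds of data.
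\begin{itemize}
\item[(G)] The input is $x\sim\mathcal N(0,I_d)$ with $d_0\le d\le\kappa n$. The label is bounded, and its conditional law is a fixed function of the first $d_0$ coordinates of $x$. The activation is odd, like $\tanh$.
\item[(B)] The pair $(x,y)$ has any fixed law with bounded support, such as the empirical law of a training set. The activation need not be odd, so swish and GELU are included.
\end{itemize}
In (G) with $d$ proportional to $n$, the preactivations are of order one. In (B) they start small.

\textbf{The linear phase}. Let $v_t/n$ be the variance that the weights would have if $\nabla L$ were deleted from Eq.~\eqref{eq:gd}. In (G), with $v=v_t$ and $G\sim\mathcal N(0,1)$, put
\begin{equation}
q_1=\frac{vd}{n},\quad q_{l+1}=v\,\E\sigma(\sqrt{q_l}G)^2,\quad \mu_l=\E\sigma'(\sqrt{q_l}G),\quad \nu_l=\E\sigma(\sqrt{q_l}G)^2-\mu_l^2q_l .
\end{equation}
In (B) put $\mu_l=\sigma'(0)$ and $\nu_l=0$.

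\begin{definition}
For $0\le m<l\le D+1$ let $P_{l,m}=W_l\,\mu_{l-1}W_{l-1}\cdots\mu_{m+1}W_{m+1}$, and let $b_m=P_{D+1,m}^\top$. The effective loss and its error are
\begin{equation}\label{eq:eff}
\bar L_t(\theta)=\frac12\E(y-b_0\cdot x)^2+\frac12\sum_{l=1}^D\nu_l|b_l|^2,\qquad \err_t=|L-\bar L_t|+|\nabla L-\nabla\bar L_t| .
\end{equation}
\end{definition}

This is the loss of a deep linear network whose neurons add independent noise of variance $\nu_l$, an additive counterpart of the model of Ref.~\cite{ZU}. It is never below $L_{\rm lin}=\min_b\frac12\E(y-b\cdot x)^2$. Theorem~\ref{th:trap} shows that $\err_t(\theta_t)$ stays below any prescribed constant until time $e^{cn}$. During this time the layers are free to align with the linear part of the target, but the loss cannot fall appreciably below $L_{\rm lin}$.

\textbf{The nonlinear phase}. Let $L_*$ be the infimum of $L$ over depth-$D$ networks of any finite width. In (G) we let them read only the first $d_0$ coordinates. If $\sigma=\tanh$ and $y=\sigma(\cdots\sigma(x_1))$ in (G), with $D$ compositions, then $L_*=0<L_{\rm lin}$. For Langevin dynamics with $\tau=v_0\gamma$ and small $\gamma$, Theorems~\ref{th:trap} and~\ref{th:learn} give, with high probability,
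\begin{equation}
L(\theta_t)\ge L_{\rm lin}-\delta\quad\text{for }t\le e^{cn},\qquad L(\theta_t)\le L_*+\delta\quad\text{at any given }t\ge e^{Cn}.
\end{equation}
So a nonlinear network has a phase that the linear model lacks, and the time needed to reach it is $e^{\Theta(n)}$.

\textbf{Role of symmetry}. The group $\cG=SO(n)^D$ rotates the hidden layers by $W_l\mapsto O_lW_lO_{l-1}^\top$, where $O_0$ and $O_{D+1}$ are identities. It preserves $\bar L$. The true loss breaks this symmetry, because $\sigma$ acts in the basis of neurons.

The proof balances two effects. The noise diffuses $\theta$ along its orbit and erases asymmetry at a rate of order $\tau$, whatever the invariant part of the dynamics does. At distance $\varepsilon$ from a typical point of the orbit, the symmetry-breaking force is only $O(\varepsilon^2)$. For $\varepsilon\ll\tau$ the noise wins, and reaching distance $\varepsilon$ remains an event of probability $e^{-cn\varepsilon^2}$.

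Bottleneck arguments such as those of Ref.~\cite{BGJ} start in local equilibrium, and a random initialization is far from it. Our argument needs no equilibration. It adapts the R\'enyi-divergence analysis of Langevin dynamics \cite{VW,CYS} to compare a law with its own group average. Exact symmetries of the input space have been used for lower bounds before \cite{Abbe}. The symmetry here is approximate and acts on the hidden neurons.

\textbf{Exact nucleation law}. Consider (B) with $D=1$, odd $\sigma$ and $\sigma'(0)=1$. Let $\gamma<|\E[xy]|$, which is the learning phase of Ref.~\cite{ZU}. Let $b_*\ne0$ be the minimizer of $\frac12\E(y-b\cdot x)^2+\gamma|b|$, and put
\begin{equation}\label{eq:K}
e=\frac{b_*}{|b_*|},\qquad K=\frac{\sigma'''(0)}{24}\,\E\big[(y-b_*\cdot x)(e\cdot x)^3\big].
\end{equation}
The linear network fixes the sum of the squared amplitudes of the neurons at $2|b_*|$ and is indifferent to how it is shared. Heuristically, giving amplitude $p$ to one neuron changes the free energy by $\tau p^2/(4|b_*|)-Kp^4$. The first term is lost entropy and the second is gained fit. If $K>0$, the critical nucleus has size of order $\sqrt\tau$ and the barrier has height of order $\tau^2$. Theorem~\ref{th:exact} proves that the nucleation time obeys
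\begin{equation}\label{eq:law}
\log t_*\sim\frac{n^2T}{64\,|b_*|^2K}
\end{equation}
as $n\to\infty$ and then $\tau\to0$. The Arrhenius law for a fixed barrier has $T$ in the denominator. Here the noise creates the barrier, so injecting more of it delays the escape. Theorem~\ref{th:trap} gives a trapping time $\exp(cn^2T)$ for odd activations in (B) at every depth.

\section*{Discussion}

For wide networks under noisy training, the deep linear model describes the loss and the gradients accurately for an exponentially long time, even when it describes the equilibrium wrongly. Our theorems concern the square loss, smooth activations and networks without biases. Several questions remain.
\begin{enumerate}
\item Does the result extend to ReLU networks? Their activations have a nonzero mean, which singles out a direction in each hidden layer.
\item In (G) we use the population gradient, up to a small arbitrary error. Does the trap persist for every sample size proportional to $n$?
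\item What is the exact exponent for $D>1$, and for $\tau$ of order one?
\item Equation~\eqref{eq:law} suggests two remedies: cool to $T$ of order $n^{-2}$, or initialize a few neurons above the critical size. When do they give learning in polynomial time?
\end{enumerate}

\appendix
\section{Main Results}\label{app}

\subsection{Theorem Statements}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_p$ for the $\ell^p$ norm and $\|\cdot\|$ for the operator norm. We set $\|\theta\|=\max_l\|W_l\|$. Unless stated otherwise, constants $c,C>0$ depend only on $D,\sigma,\gamma,v_0$, an upper bound $\tau_{\max}$ on $\tau$, and the fixed ingredients of (G) or (B). Put $\alpha=3$ in (B) when $\sigma''(0)=0$, and $\alpha=2$ in all other cases.

\begin{theorem}\label{th:trap}
Assume (G) or (B), and let $\gamma,v_0,\tau_{\max}>0$. There are $c,C,\eta_0>0$ with the following property. Let $0<\tau\le\tau_{\max}$, $0<\varepsilon\le c\,\tau^{1/(\alpha-1)}$, $n\ge n_0(\tau,\varepsilon)$ and $0\le\eta\le\eta_0$. With probability at least $1-e^{-c\varepsilon^2n}$,
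\begin{equation}
\err_t(\theta_t)\le C\varepsilon^\alpha\quad\text{and}\quad L(\theta_t)\ge L_{\rm lin}-C\varepsilon^\alpha\qquad\text{for all }t\le e^{c\varepsilon^2n}.
\end{equation}
For $\eta>0$ this remains true if each gradient is corrupted by an error of norm at most $\varepsilon^\alpha$, chosen before the noise of that step is drawn.
\end{theorem}

The next theorem shows that the trap ends.

\begin{theorem}\label{th:learn}
Assume (G) or (B), and let $v_0,\delta>0$. For all sufficiently small $\gamma>0$, with $\tau=v_0\gamma$ and $\eta=0$, there is $C$ such that for all large $n$ and every $t\ge e^{Cn}$,
\begin{equation}
\Pp\big(L(\theta_t)\le L_*+\delta\big)\ge1-3e^{-n}.
\end{equation}
\end{theorem}

For $D=1$ write $f=\sum_ja_j\sigma(w_j\cdot x)$ and $\vartheta_j=(a_j,w_j)$. The order parameter $S=\sum_j|\vartheta_j|^4$ starts at order $1/n$, and it is of order $\tau^2$ at the critical nucleus. Let $t_*$ be the first time that $S$ reaches the much larger value $\tau^{4/3}$.

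\begin{theorem}\label{th:exact}
Assume (B) with $D=1$, $\eta=0$, odd $\sigma$, $\sigma'(0)=1$ and $0<\gamma<|\E[xy]|$. Suppose that $K>0$ in Eq.~\eqref{eq:K}. For every $\delta>0$ and every sufficiently small fixed $\tau>0$,
\begin{equation}
\lim_{n\to\infty}\Pp\left(\left|\frac{\log t_*}{n\tau}-\frac1{64|b_*|^2K}\right|\le\delta\right)=1 .
\end{equation}
\end{theorem}

For example, $K>0$ when $\sigma=\tanh$, $y=\tanh x$, $x$ is uniform on $[-1,1]$ and $\gamma$ is small. Indeed, at $\gamma=0$ the residual $r=y-b_*x$ has $\E[rx]=0$, and $r/x$ decreases in $|x|$. Hence $\E[rx^3]<0$, while $\sigma'''(0)=-2$.

\subsection{Three Lemmas}

We use the following known facts, together with the usual tail bounds for Gaussian matrices and martingales.
\begin{itemize}
\item[(T1)] Let $x,\hat x$ be independent standard Gaussian vectors. The Poincar\'e inequality $\E|F-\E F|^p\le C_p\E|\nabla F|^p$ holds for $p\ge2$, and
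$\Cov(F_1,F_2)=\int_0^1\E\,\nabla F_1(x)\cdot\nabla F_2(ux+\sqrt{1-u^2}\,\hat x)\,du$.
The $u$-neighborhood of a set of probability at least $1/2$ has probability at least $1-e^{-u^2/2}$ \cite{Ledoux}.
\item[(T2)] The total variation distance from $F(x)$ to the Gaussian with the same mean and variance is at most $2\sqrt5\,(\E|\nabla F|^4\,\E\|\nabla^2F\|^4)^{1/4}/\Var F$ \cite[Theorem 2.2]{Chat}.
\item[(T3)] Haar measure on $\cG$, with the Frobenius metric, satisfies $\Ent(\varphi^2)\le\frac8{n-2}\E|\nabla\varphi|^2$ \cite[Chapter 5]{Meckes}. Consequently a $1$-Lipschitz function is within $u$ of its mean except with probability $Ce^{-cnu^2}$. The same bound holds for being within distance $u$ of a set of measure at least $1/2$.
\end{itemize}

Throughout, $g$ is a Haar element of $\cG$, independent of everything else. For a random parameter $X$, let $\varphi$ be the density of its law with respect to the law of $gX$. Its \emph{asymmetry} is the R\'enyi divergence
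\[
\cR(X)=\log\E\,\varphi(gX)^2,
\]
which is infinite if there is no density. Maps that commute with $\cG$ do not increase $\cR$, by the data processing inequality. By Cauchy--Schwarz,
\begin{equation}\label{eq:transfer}
\Pp(X\in A)^2\le e^{\cR(X)}\,\Pp(gX\in A).
\end{equation}

\begin{lemma}[Noise restores the symmetry]\label{lem:renyi}
For every $B$ there is $c>0$ such that the following holds for large $n$. Let $\|X\|\le B$ and $|H|\le a$ almost surely, and let $\xi$ be standard Gaussian and independent of $(X,H)$. If $\cR(X)\le n$ and $ns^2\le c$, then
\[
\cR(X+H+s\xi)-1\le e^{-cns^2}\big(\cR(X)-1\big)+8a^2/s^2 .
\]
\end{lemma}

\textit{Proof}. One half of the noise will contract $\cR$, and the other half will absorb $H$.

For $0<t\le s^2/2$ let $p$ and $q$ be the densities of $X+\sqrt t\,\xi$ and $gX+\sqrt t\,\xi$. Put $\varphi=p/q$, $F(t)=\int\varphi^2q$ and $F(0)=e^{\cR(X)}$. Then $1\le F(t)\le F(0)$. Both densities solve the heat equation, so
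\[
F'(t)=-\int|\nabla\varphi|^2q .
\]
The integration by parts is justified because $X$ is bounded: $\varphi$ and its derivatives grow at most exponentially, while $q$ has Gaussian tails.

Since $q$ is the orbit average of $p$, we have $\E_g\varphi(gy)=1$ for each $y$. Put $m(y)=\E_g\varphi(gy)^2$. Jensen's inequality under the weight $\varphi^2/m$ gives $\E_g[\varphi^2\log\varphi]\ge m\log m$, hence $\Ent_g(\varphi^2)\ge m\log m$. The map $g\mapsto gy$ is $2\|y\|$-Lipschitz. Apply (T3) on each orbit, integrate against $q$, and use the convexity of $m\log m$:
\begin{equation}\label{eq:lsi}
F\log F\le\frac{32}{n-2}\int\|y\|^2|\nabla\varphi|^2q\le-\frac CnF'+\frac Cn\int_{\|y\|>B+1}\|y\|^2|\nabla\varphi|^2q .
\end{equation}
Let $\varphi_0$ be the density ratio at $t=0$, and condition on $gX+\sqrt t\,\xi=y$. Then $\varphi(y)=\E[\varphi_0(gX)\mid y]$ and $\nabla\varphi(y)=\Cov(\varphi_0(gX),gX\mid y)/t$. Since $|X|^2\le Cn$, we get $|\nabla\varphi|^2\le Cnt^{-2}\E[\varphi_0^2\mid y]$. The last term of Eq.~\eqref{eq:lsi} is therefore at most
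\[
Ct^{-2}F(0)\,\E\big[(B+\|\sqrt t\xi\|)^2\,1_{\|\sqrt t\xi\|>1}\big]\le Ct^{-2}e^{n-c'/t}\le1,
\]
provided $nt$ is small enough. Thus $(\log F)'\le-c''n(\log F-1)$. At $t=s^2/2$ this gives the contraction for $Y=X+(s/\sqrt2)\xi_1$.

Now let $Y'=Y+H+(s/\sqrt2)\xi_2$, with $\xi_1,\xi_2$ independent copies of $\xi$. The law of $Y'$ given $Y=y$ is a mixture of Gaussians of covariance $(s^2/2)I$ with centers within $a$ of $y$. So is the law of $gY'$ given $gY=y$. Two such Gaussians have $\int p^2/q\le e^{8a^2/s^2}$. By the joint convexity of $p^2/q$, so do the mixtures. Data processing applied to the pairs $(Y,Y')$ and $(gY,gY')$ gives $\cR(Y')\le\cR(Y)+8a^2/s^2$. $\square$

\medskip
The second lemma uses the balancedness of linear networks \cite{Arora}.

\begin{lemma}[The weights stay bounded]\label{lem:bound}
There are constants $B_1\ge\dots\ge B_{D+1}\ge1$ and $h_0,\eta_0>0$ with the following property. Let $\cK=\{\theta:\|W_l\|\le B_l\text{ for all }l\}$ and $0<\eta\le\eta_0$. Start from the random initialization and let
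\begin{equation}\label{eq:pert}
\theta_{t+\eta}=\theta_t-\eta\big(\nabla\bar L_t(\theta_t)+\gamma\theta_t\big)+\eta H_t+\sqrt{2\eta T}\,\xi_t,
\end{equation}
where $|H_t|\le h_0$ and $H_t$ is chosen before $\xi_t$ is drawn. The process leaves $\cK$ by time $t$ with probability at most $C(1+t)e^{-2n}$.
\end{lemma}

\textit{Proof}. The numbers $v_t,\mu_l,\nu_l$ are bounded. There is a constant $B_0$ with $\|\theta_0\|\le B_0$ except with probability $Ce^{-2n}$, and we work on that event.

For $l\le D$ and a unit vector $u\in\R^n$, put $Q=|W_l^\top u|^2-|W_{l+1}u|^2$. The vector $\nabla Q/2$ generates the transformation $W_l\mapsto(I+\epsilon uu^\top)W_l$, $W_{l+1}\mapsto W_{l+1}(I+\epsilon uu^\top)^{-1}$. This changes no $b_m$ other than $b_l$, so
\[
-\nabla Q\cdot\nabla\bar L=2\nu_l(u\cdot b_l)^2 .
\]
For $l=D+1$ put $Q=|W_{D+1}|^2$. Then $-\nabla Q\cdot\nabla\bar L\le2\E[(y-b_0\cdot x)\,b_0\cdot x]\le\E y^2/2$. In both cases $-\nabla Q\cdot\nabla\bar L\le C_l$ on $\cK$, where $C_l$ does not depend on $B_1,\dots,B_l$.

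Let $\theta_t\in\cK$, and let $X$ be the right side of Eq.~\eqref{eq:pert} without the noise. If $h_0$ and $\eta_0$ are small enough in terms of all the $B_m$, then
\[
Q(X)\le(1-2\eta\gamma)Q(\theta_t)+\eta(C_l+1),\qquad|\nabla Q(X)|^2\le32B_l^2 .
\]
With $s^2=2\eta\tau/n$, the noise increases $Q$ by at most $s\nabla Q(X)\cdot\xi$ plus $s^2$ times a chi-square variable with at most $Cn$ degrees of freedom. Take $\beta=32n/B_l^2$. Cauchy--Schwarz and the two moment generating functions give
\[
\E\big[e^{\beta Q(\theta_{t+\eta})}\mid\text{past}\big]\le e^{\beta Q(\theta_t)+2\eta\gamma\beta(A_l-Q(\theta_t))}\le e^{\beta Q(\theta_t)}+2\eta\gamma e^{\beta A_l},
\]
where $A_l=(C_l+1+C\tau_{\max})/(2\gamma)$ does not depend on $B_1,\dots,B_l$. The second inequality is convexity. Choose $B_{D+1},B_D,\dots$ in this order, with $B_l\ge4B_{l+1}$ and $B_l^2\ge16\max(A_l,B_0^2)$.

At the exit time let $l$ be the highest layer with $\|W_l\|>B_l$. Some $u$ in a fixed $\frac12$-net of the sphere, of size at most $5^n$, has $|W_l^\top u|\ge B_l/2$. For this $u$ we have $Q\ge3B_l^2/16$. Optional stopping and Markov's inequality bound the probability by $5^n(1+2\gamma t)e^{-4n}$ for each layer. $\square$

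\begin{lemma}[The symmetry is broken only at higher order]\label{lem:err}
Let $v$ range over a bounded set, and let $\err$ be the error \eqref{eq:eff} for this $v$. Then $\err$ is $C$-Lipschitz in $(\theta,v)$ for $\theta\in\cK$. Moreover, for every $R$ there are $c_1>0$ and $C_1\ge1$ such that the following holds for $\varepsilon\in(0,1)$ and $n\ge n_0(\varepsilon)$. If $Z$ has independent $\mathcal N(0,v/n)$ entries and $\theta$ is any random parameter, which may depend on $Z$, then
\[
\Pp\big(\theta\in\cK,\ |\theta-Z|\le R,\ \err(g\theta)>C_1\varepsilon^\alpha\big)\le C_1e^{-c_1n\varepsilon^2}.
\]
\end{lemma}

We prove Lemma~\ref{lem:err} after deriving the main theorem from it.

\subsection{Proof of Theorem~\ref{th:trap}}

\textit{Proof}. First let $\eta>0$. Put $R=(\sup_{t}\sup_{\cK}|\nabla\bar L_t|+h_0)/\gamma$, which is bounded by a constant, and $h=2C_1\varepsilon^\alpha$.

Define an auxiliary chain $\theta'_t$ by Eq.~\eqref{eq:pert}, with the same initialization and noise as $\theta_t$. Take $H_t=\nabla\bar L_t(\theta'_t)-\nabla L(\theta'_t)$ if $\err_t(\theta'_t)\le h$, and $H_t=0$ otherwise. Include in $H_t$ the corruption of the gradient, if there is one. Then $|H_t|\le2h\le h_0$. Whenever the chain would lie outside $\cK$, reset it to $0$. The two chains agree until the first reset or the first time that $\err_t>h$.

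The initial law is invariant. The reset and the map $\theta\mapsto\theta-\eta(\nabla\bar L_t+\gamma\theta)$ commute with $\cG$. Lemma~\ref{lem:renyi} with $B=B_1+1$, $a=2\eta h$ and $s^2=2\eta\tau/n$ gives
\[
\cR(\theta'_{t+\eta})-1\le e^{-2c\eta\tau}\big(\cR(\theta'_t)-1\big)+16\eta nh^2/\tau .
\]
By induction, for all $t$,
\begin{equation}\label{eq:uniform}
\cR(\theta'_t)\le1+Cnh^2/\tau^2\le1+c_1n\varepsilon^2/2\le n .
\end{equation}
The middle inequality holds because $\varepsilon^{\alpha-1}/\tau$ is small.

Let $Z_t$ solve Eq.~\eqref{eq:gd} without the gradient. Its entries are independent $\mathcal N(0,v_t/n)$ variables, and $|\theta'_t-Z_t|\le R$ before the first reset. For $t\le e^{n/2}$, Lemmas~\ref{lem:bound} and~\ref{lem:err} give $\Pp(\err_t(g\theta'_t)>h/2)\le Ce^{-c_1n\varepsilon^2}$. By Eqs.~\eqref{eq:transfer} and~\eqref{eq:uniform},
\begin{equation}\label{eq:onetime}
\Pp\big(\err_t(\theta'_t)>h/2\big)\le Ce^{-c_1n\varepsilon^2/4}.
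\end{equation}

Apply Eq.~\eqref{eq:onetime} every $\max(1,\lfloor n^{-3}/\eta\rfloor)$ steps. There are at most $2n^3t+1$ such checkpoints up to time $t$. Over the steps skipped after a checkpoint, the drift moves the chain by $O(n^{-5/2})$. The noise moves it by at most $n^{-1/2}$, except with probability $e^{-n}$. In the absence of a reset, $\err_t$ therefore changes by less than $h/2$. A union bound up to time $e^{c\varepsilon^2n}$, with $c$ small, shows that no reset occurs and that $\err_t\le h$ throughout. The chains then agree, and $\bar L_t\ge L_{\rm lin}$ gives the bound on the loss.

All constants are independent of $\eta$. The Langevin diffusion has a locally Lipschitz drift, and it does not explode because it is reversible for a finite measure. For fixed $n$ the Euler scheme \eqref{eq:gd} converges to it in probability, uniformly on bounded time intervals. This proves the case $\eta=0$. $\square$

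\subsection{Proof of Lemma~\ref{lem:err}}

Products and powers of vectors are entrywise unless a dot is written.

\textbf{Smoothness}. Let $\|\theta\|\le C$ and $|U|\le1$, and let overdots denote derivatives along $\theta+tU$. In (B), $|U_lh_{l-1}|$ is bounded. In (G), $h_{l-1}$ is odd and $C$-Lipschitz in $x$. By (T1), $\E|U_lh_{l-1}|^2\le\E|U_l\nabla h_{l-1}|^2\le C$, and all moments of $|U_lh_{l-1}|$ are bounded. Using $|uu'|\le|u||u'|$, an induction over layers shows that the first three derivatives of $z_l$ and $h_l$ have Euclidean norms with bounded moments of every order. So the first three derivatives of $L$ in unit directions are bounded. The same holds for $\bar L$, and $\mu_l,\nu_l$ are Lipschitz in $v$. This proves the Lipschitz claim, since $\cK$ is convex.

\textbf{Setting (B)}. Let $A(\theta)$ be the sum of the $\ell^{2\alpha}$ norms of the vectors $b_l$ and of the columns of the matrices $P_{l,0}$, for $1\le l\le D$. Put $\bar z_l=P_{l,0}x$ and $\mu=\sigma'(0)$. Taylor's formula and H\"older's inequality give
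\[
|\sigma(\bar z_l)-\mu\bar z_l|\le CA^\alpha,\qquad|(\sigma'(\bar z_l)-\mu)b_l|\le CA^\alpha .
\]
On $\cK$, an upward induction gives $|z_l-\bar z_l|+|h_l-\mu\bar z_l|\le CA^\alpha$. A downward induction then gives $|\partial f/\partial z_l-\mu b_l|\le CA^\alpha$. All these vectors have bounded norm, and $\nabla_{W_l}L=\E[(f-y)(\partial f/\partial z_l)h_{l-1}^\top]$. Hence $\err\le CA^\alpha$.

For fixed $\theta\in\cK$, each vector entering $A(g\theta)$ is uniform on a sphere of bounded radius. So $A(g\theta)$ has mean $O(n^{-1/4})$ and is $C$-Lipschitz in $g$. The claim follows from (T3).

\textbf{Setting (G)}. We need Gaussian equivalence, in the sense of Refs.~\cite{Cui,Camilli}, for trained weights and for two derivatives of the loss. Let $s$ be the first $d_0$ coordinates of $x$. We may replace $y$ by $\E[y\mid s]$, which shifts $L$ and $\bar L$ equally. Put $\psi_l(z)=\sigma(z)-\mu_lz$, $\zeta_l=\psi_l(z_l)$, $\zeta_0=x$ and $\nu_0=1$. Each $\zeta_l$ is odd in $x$, and exactly
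\begin{equation}\label{eq:decomp}
z_l=\sum_{m<l}P_{l,m}\zeta_m,\qquad f=\sum_{m\le D}b_m\cdot\zeta_m .
\end{equation}
Below, $\E$ averages over inputs only. Limits are taken along arbitrary sequences with $n\to\infty$, in which $d$, $v$, the weights and all vectors and indices may vary. They are therefore uniform.

\textit{Step 1: Gaussian weights}. We claim that there is $\epsilon_n\to0$ such that, with probability tending to one, $\|Z\|\le C$ and the network with weights $Z$ satisfies
\begin{equation}\label{eq:Z}
\Big\|\E\frac{\partial\zeta_l}{\partial z_m}\Big\|\le\epsilon_n\ \ (1\le m\le l),\qquad
\big\|\E\zeta_l\zeta_m^\top-1_{l=m}\nu_lI\big\|\le\epsilon_n\ \ (0\le m\le l),\qquad
\Big|\frac{\E|z_l|^2}n-q_l\Big|\le\epsilon_n
\end{equation}
for $1\le l\le D$. Call this set of weights $\cZ_n$.

Condition on the layers below $l$, with bounded operator norms. Let $h,\hat h$ be the values of $h_{l-1}$ at two independent inputs. Let $w$ be a row of layer $l$, and write $\psi=\psi_l$. As functions of $w$, the variables $G=w\cdot h$ and $\hat G=w\cdot\hat h$ are Gaussian. Denote their variances by $q_l+\delta$, $q_l+\hat\delta$ and their covariance by $\rho$, so that $\delta=v|h|^2/n-q_l$ and $\rho=vh\cdot\hat h/n$.

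By (T1), $\rho$ and $\delta-\E\delta$ are $O(n^{-1/2})$ in every $L^p$. Also $\E\delta=O(n^{-1/2})$ in probability over the lower layers. This is trivial for $l=1$. It passes to the next layer because $v\E|h_l|^2/n$ is an average of $n$ independent terms with bounded variance and mean $q_{l+1}+O(\E|\delta|)$. The same reasoning proves the third bound in Eq.~\eqref{eq:Z}. We may thus assume that $\chi=|\delta|+|\hat\delta|+|\rho|$ is $O(n^{-1/2})$ in every $L^p$.

Differentiating $\E_wF_1(G)F_2(\hat G)$ in $\rho$ replaces both functions by their derivatives. We have $\E_w\psi(G)=\E_w\psi''(G)=0$ by oddness, and $\E_w\psi'(G)=O(|\delta|)$ by the choice of $\mu_l$. Expanding at $\rho=0$ gives
\begin{equation}\label{eq:price}
\begin{aligned}
\E_w\psi(G)\psi(\hat G)&=O(\chi^3),&\E_w\psi'(G)\psi'(\hat G)&=O(\chi^2),\\
\E_w\psi''(G)\psi''(\hat G)&=O(\chi),&\E_w\psi'''(G)\psi'(\hat G)&=O(\chi).
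\end{aligned}
\end{equation}
The rows are independent. So the off-diagonal part of $\E\zeta_l\zeta_l^\top$ has mean squared Frobenius norm at most $Cn^2\E\chi^6=O(1/n)$. The functions $w\mapsto\E\psi(G)^2-\nu_l$ and $w\mapsto\E\psi'(G)$ have means $O(n^{-1/2})$ and gradients at most $C(1+|w|)$. By (T1) their fourth moments are $O(n^{-2})$, so their maxima over the $n$ rows tend to zero in probability. This proves the cases $m=l$.

For $m<l$ it suffices to show that
\begin{equation}\label{eq:key}
\big\|\E[\diag(\psi'(z_l))\,W_lM(x)]\big\|\to0\quad\text{in probability}
\end{equation}
whenever $\|M(x)\|\le C$ and $M$ depends only on the lower layers. For the first bound in Eq.~\eqref{eq:Z}, take $M=\partial h_{l-1}/\partial z_m$. For the second, use the covariance identity in (T1) and take $M(x)=\nabla h_{l-1}(x)\int_0^1\E_{\hat x}\nabla\zeta_m(ux+\sqrt{1-u^2}\hat x)^\top du$.

The rows of the matrix in Eq.~\eqref{eq:key} are independent copies of $V(w)=\E[\psi'(G)M^\top w]$. With $F=\psi'(G)\psi'(\hat G)$, Gaussian integration by parts gives
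\[
\E_w[Fww^\top]=\frac vn(\E_wF)\,I+\frac{v^2}{n^2}\E_w\nabla_w^2F .
\]
By Eq.~\eqref{eq:price}, the first term is $O(n^{-2})I$. The second has rank at most two and norm $O(n^{-3/2})$. Both bounds hold in $L^1$ over the two inputs. So $\Sigma=\E_wVV^\top$ has $\tr\Sigma=O(1/n)$ and $|\Sigma|=O(n^{-3/2})$. Since $\|\nabla_wV\|\le C(1+|w|)$, (T1) gives $\E_w|V|^4=O(n^{-2})$. The fourth power of the norm in Eq.~\eqref{eq:key} is at most $\sum_{i,j}(V_i\cdot V_j)^2$, whose mean is at most $n\E_w|V|^4+n^2|\Sigma|^2=O(1/n)$. This proves the claim.

\textit{Step 2: trained weights}. Put $C_{l,l'}=\sum_{m<l}\nu_mP_{l,m}P_{l',m}^\top$ for $l\le l'$. Call a pair $(Z,\theta)$ \emph{good} if $Z\in\cZ_n$, $\theta\in\cK$, $|\theta-Z|\le R+1$, and the following are at most $n^{-1/4}$ in absolute value:
\begin{itemize}
\item[(i)] the entries of $P_{l,m}(\theta)$ for $1\le m<l\le D+1$;
\item[(ii)] the row norms of $P_{l,m}(\theta)-P_{l,m}(Z)$ for $0\le m<l\le D$;
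\item[(iii)] at $\theta$ and for $1\le l\le D$, the entries of $C_{l,D+1}$, the entries of the first $d_0$ columns of $P_{l,0}$, and the diagonal entries of $C_{l,l}-(\tr C_{l,l}/n)I$.
\end{itemize}
In Steps 2--4 we fix a sequence of good pairs. A superscript $\circ$ refers to the network with weights $Z$.

Call a sequence of vectors $u$ \emph{flat} if $|u|=O(1)$ and $|u|_\infty\to0$. We use the following \emph{splitting principle}. If seminorms bounded by $C|u|$ tend to zero on all flat sequences and on all sequences of coordinate vectors, then they tend to zero uniformly on the unit ball. To see this, separate the at most $\lambda_n^{-2}$ entries larger than $\lambda_n$ in absolute value, and let $\lambda_n\to0$ slowly.

Fix $l\ge1$ and a flat $u$. Let $p_m$ be the gradient of $u\cdot\zeta_l$ with respect to $z_m$. It is computed by backpropagation:
\[
a_l=u,\qquad p_l=\psi_l'(z_l)\,u,\qquad a_{m-1}=W_m^\top p_m,\qquad p_m=\sigma'(z_m)\,a_m\quad(m<l).
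\]
These vectors have bounded norms. The Jacobian $\nabla p_m$ with respect to $x$ is a sum, over $m\le k\le l$, of the matrices $\diag(\sigma''(z_k)a_k)$ multiplied on both sides by matrices of bounded operator norm. Hence
\begin{equation}\label{eq:jac}
\|\nabla p_m\|\le C\sum_{k=m}^l|a_k|_\infty,\qquad|\nabla p_m|\le C .
\end{equation}
We claim that
\begin{equation}\label{eq:back}
\E|a_m|_\infty\to0,\qquad\|\E p_mp_m^\top\|\to0\qquad(1\le m\le l).
\end{equation}

At the weights $Z$ this follows by downward induction. If the first limit holds for all indices from $m$ to $l$, then Eq.~\eqref{eq:jac} and (T1) give $\|\Cov p_m^\circ\|\to0$. Equation~\eqref{eq:Z} gives $|\E p_m^\circ|\to0$. Then $|\E a_{m-1}^\circ|\to0$, and (T1) applied to each coordinate gives
\[
\E|a_{m-1}^\circ-\E a_{m-1}^\circ|_4^4\le C\,\E\big[\|\nabla p_m^\circ\|^2|\nabla p_m^\circ|^2\big]\to0 .
\]

To pass to $\theta$, note that $|z_m-z_m^\circ|$ has bounded moments by the smoothness estimate. Moreover
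\[
|p_m-p_m^\circ|\le C|a_m-a_m^\circ|+C|z_m-z_m^\circ|\,|a_m^\circ|_\infty,\qquad
|a_{m-1}-a_{m-1}^\circ|\le C|p_m-p_m^\circ|+|(W_m-Z_m)^\top p_m^\circ| .
\]
The last term has second moment at most $(R+1)^2\|\E p_m^\circ p_m^{\circ\top}\|$. By downward induction all these differences tend to zero in $L^2$, which proves Eq.~\eqref{eq:back}. Since $a_0$ is the gradient of the odd function $u\cdot\zeta_l$, (T1) also gives
\begin{equation}\label{eq:stable}
u\cdot(\zeta_l-\zeta_l^\circ)\to0\quad\text{in }L^2 .
\end{equation}

By (i), the rows of $P_{l,m}$ are flat for $m\ge1$. So Eqs.~\eqref{eq:decomp} and~\eqref{eq:stable}, together with (ii), give $z_{l,j}-z_{l,j}^\circ\to0$ in $L^2$ for every neuron $j$. Thus Eq.~\eqref{eq:stable} holds for coordinate vectors too, and by splitting it holds uniformly on the unit ball. With Eq.~\eqref{eq:Z} and then (iii), we obtain at $\theta$
\begin{equation}\label{eq:cov}
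\big\|\E\zeta_l\zeta_m^\top-1_{l=m}\nu_lI\big\|\to0,\qquad\E z_{l,j}^2-q_l\to0,\qquad\E[z_{l,j}f]\to0,\qquad\E[z_{l,j}s]\to0 .
\end{equation}

\textit{Step 3: Gaussian limits}. Call $\sum_mu_m\cdot\zeta_m$ a \emph{flat form} if $u_0$ is bounded and the other $u_m$ are flat. The output $f$, the preactivations $z_{l,j}$ and the coordinates of $s$ are flat forms. A flat form has a bounded gradient, hence bounded moments. By Eqs.~\eqref{eq:jac} and~\eqref{eq:back}, the operator norm of its Hessian tends to zero in $L^4$. By (T2), finitely many flat forms converge along subsequences to a centered Gaussian vector. The law of $s$ is fixed, so we may include the bounded function $y(s)$ in such limits, by approximating it with continuous functions.

By Eq.~\eqref{eq:cov}, the hidden preactivations are independent of $(s,f)$ in the limit, and $z_{l,j}$ has variance $q_l$. Let $r=y-f$. For $l\ge1$ and $m\ge0$ we claim that, uniformly over $|u|\le1$,
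\begin{equation}\label{eq:orth}
\E[y\,u\cdot\zeta_l]\to0,\qquad\E[r\,\psi_l'(z_{l,j})\,u\cdot\zeta_m]\to0 .
\end{equation}
By splitting, we need only consider flat vectors and coordinate vectors. In the first limit, $u\cdot\zeta_l$ becomes centered and independent of $s$ in both cases.

In the second limit, suppose first that $u\cdot\zeta_m$ is a flat form. Its limit is $\lambda z+F$, where $z$ is the limit of $z_{l,j}$ and is independent of $(s,f,F)$. The expectation vanishes because $\E\psi_l'(z)=0$ and $\E[z\psi_l'(z)]=0$. Suppose instead that $u\cdot\zeta_m=\psi_m(z_{m,i})$. Then $\psi_l'(z_{l,j})\psi_m(z_{m,i})$ is odd and becomes independent of $r$, so the expectation vanishes again.

\textit{Step 4: two derivatives of the loss}. Differentiate along $\theta+tU$ at $t=0$, with $|U|\le1$. For a fixed flat $u$, the chain rule gives
\[
u\cdot\dot\zeta_l=\sum_{m=1}^lp_m\cdot U_mh_{m-1},\qquad
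u\cdot\ddot\zeta_l=\sum_{m=1}^l\Big(a_m\cdot\big(\sigma''(z_m)\dot z_m^2\big)+2p_m\cdot U_m\dot h_{m-1}\Big).
\]
The quantities $|a_m|_\infty$, $|U_m^\top p_m|$ and $\|\nabla p_m\|$ are bounded, and they tend to zero in probability by Eqs.~\eqref{eq:jac} and~\eqref{eq:back}. So $u\cdot\ddot\zeta_l\to0$ in $L^2$. The function $u\cdot\dot\zeta_l$ is odd in $x$, and its gradient has norm at most $\sum_m(\|\nabla p_m\|\,|U_mh_{m-1}|+C|U_m^\top p_m|)$. By (T1), $u\cdot\dot\zeta_l\to0$ in $L^2$ as well.

The vectors $b_m$ and the rows of $P_{l,m}$ are flat for $m\ge1$. Differentiating Eq.~\eqref{eq:decomp} therefore gives, up to errors that vanish in $L^2$,
\[
\dot f\approx\sum_m\dot b_m\cdot\zeta_m,\qquad
\ddot f\approx\sum_m\ddot b_m\cdot\zeta_m+2\sum_{l\ge1}\dot b_l\cdot\dot\zeta_l,\qquad
\dot z_{l,j}\approx\sum_{m<l}(\dot P_{l,m}\zeta_m)_j .
\]
We have $\E[r\,u\cdot\dot\zeta_l]\to0$ for flat $u$. For the $j$-th coordinate vector this expectation is $\E[r\psi_l'(z_{l,j})\dot z_{l,j}]$, which tends to zero by Eq.~\eqref{eq:orth}. By splitting, $\E[r\,\dot b_l\cdot\dot\zeta_l]\to0$.

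Up to $o(1)$, the quantities $L=\frac12\E r^2$, $\dot L=-\E[r\dot f]$ and $\ddot L=\E\dot f^2-\E[r\ddot f]$ now depend only on $b_m,\dot b_m,\ddot b_m$ and the second moments of $(y,\zeta_0,\dots,\zeta_D)$. By Eqs.~\eqref{eq:cov} and~\eqref{eq:orth}, these moments change by $o(1)$ in operator norm if $\zeta_1,\dots,\zeta_D$ are replaced by independent noises of covariance $\nu_lI$. That replacement produces $\bar L$ and its derivatives. So, uniformly over good pairs,
\begin{equation}\label{eq:jet}
|L-\bar L|+|\nabla(L-\bar L)|+\|\nabla^2(L-\bar L)\|\to0\quad\text{at }\theta .
\end{equation}

\textit{Step 5: concentration}. Let $\cZ_n'$ be the set of $Z'$ with $\Pp_g(gZ'\in\cZ_n)\ge3/4$. Since $gZ$ has the law of $Z$, Step 1 and Fubini's theorem give $\Pp(Z\in\cZ_n')\to1$. By (T1), except with probability $e^{-cn\varepsilon^2}$, some $Z'\in\cZ_n'$ lies within $\varepsilon$ of $Z$.

Fix such a $Z'$ and a $\theta\in\cK$ with $|\theta-Z|\le R$. For the pair $(gZ',g\theta)$, each of the $O(n^2)$ quantities in (i)--(iii) is $C$-Lipschitz in $g$. Those in (i) and (iii) have mean zero. Those in (ii) have mean $O(n^{-1/2})$, because $|P_{l,m}(\theta)-P_{l,m}(Z')|\le C$. By (T3), the pair is good for at least half of all $g$.

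By (T3) again, except with probability $Ce^{-cn\varepsilon^2}$, the point $g\theta$ lies within $C\varepsilon$ of a point of $\cK$ where Eq.~\eqref{eq:jet} holds. The third derivatives are bounded, so Taylor's formula gives $\err(g\theta)\le C\varepsilon^2+o(1)$. $\square$

\subsection{Proof of Theorem~\ref{th:learn}}

\textit{Proof}. Let $\pi_0$ be the initial law. Since $\tau=v_0\gamma$, the reversible law of the diffusion is $\pi\propto e^{-nL/\tau}\pi_0$.

Choose a network of some fixed width $k$ with loss at most $L_*+\delta/4$, and pad its rows with zeros. Consider the following event. The readout row and the incoming rows of the first $k$ neurons of each layer are within $\delta'\le1$ of these padded rows. The remaining rows of each layer form a matrix of operator norm at most a large constant. Only boundedly many rows are constrained, each of dimension $O(n)$. So this event has $\pi_0$-probability at least $e^{-C_2n}$, where $C_2$ does not depend on $\gamma$.

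On this event $\|\theta\|$ is bounded independently of $\delta'$, so $\E(u\cdot h_l)^2\le C|u|^2$. This follows from (T1) in (G) and is immediate in (B). By induction over layers, the chosen neurons and the output are within $C\delta'$ in $L^2$ of those of the small network. For small $\delta'$ we get $L\le L_*+\delta/2$. Therefore, if $\gamma$ is small,
\[
\pi(L>L_*+\delta)\le e^{C_2n-n\delta/(2\tau)}\le e^{-n}.
\]

Fix such a $\gamma$. Condition the initialization on $\|\theta_0\|\le B_0$, which discards probability at most $e^{-n}$ for a large constant $B_0$. The loss is bounded on this set. So the density $\varphi_0$ of the conditioned law with respect to $\pi$ is at most $\Lambda=e^{C_3n}$. By reversibility the density $\varphi_t$ at time $t$ obeys the same bound.

Since $\pi\le e^{Cn}\pi_0$, there is a constant $B$ such that the convex set $\Omega=\{\|\theta\|\le B\}$ has $\pi(\Omega^c)\le\Lambda^{-2}e^{-2n}$. The Gaussian law $\pi_0$ conditioned on $\Omega$ satisfies a Poincar\'e inequality with constant $v_0/n$. The loss is bounded on $\Omega$, so by the bounded perturbation principle $\pi(\cdot\mid\Omega)$ satisfies one with constant $e^{Cn}$ (see Ref.~\cite{BGL} for both facts). Hence
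\[
\Var_\pi\varphi_t\le e^{Cn}\int|\nabla\varphi_t|^2d\pi+e^{-2n},\qquad\frac d{dt}\Var_\pi\varphi_t=-2T\int|\nabla\varphi_t|^2d\pi .
\]
For $t\ge e^{C'n}$ it follows that $\Var_\pi\varphi_t\le2e^{-2n}$. The total variation distance to $\pi$ is then at most $e^{-n}$. Adding the three errors finishes the proof. $\square$

\subsection{Proof of Theorem~\ref{th:exact}}

\textit{Proof}. The implied constants do not depend on $\tau$, and $n$ is large in terms of $\tau$. Put
\[
N=n\tau,\qquad P_*=2|b_*|,\qquad V(u)=\frac{u^2}{2P_*}-Ku^4 .
\]
On $u\ge0$ the function $V$ increases up to $u_c=(4KP_*)^{-1/2}$ and then decreases. Its maximum is $V_c=1/(64|b_*|^2K)$. It suffices to follow the process up to time $e^{(V_c+1)N}$, and we may assume $\delta<1$.

\textit{Step 1: the Gram matrix}. For the residual $r=y-f$, define
\[
\Gamma_r=\gamma I-\begin{pmatrix}0&\E[rx]^\top\\ \E[rx]&0\end{pmatrix},\qquad\Psi_r(a,w)=\E\big[ra\,(\sigma(w\cdot x)-w\cdot x)\big].
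\]
With $r$ held fixed in the gradient, each neuron obeys
\begin{equation}\label{eq:neuron}
d\vartheta_j=\big(-\Gamma_r\vartheta_j+\nabla\Psi_r(\vartheta_j)\big)dt+\sqrt{2T}\,dB_j .
\end{equation}
Let $Q=\sum_j\vartheta_j\vartheta_j^\top$, and let $b(Q)=\sum_ja_jw_j$ be its off-diagonal block. Let $\Gamma(Q)$ be $\Gamma_r$ for $r=y-b(Q)\cdot x$. While $Q$ is bounded, $f=b(Q)\cdot x+O(S)$ and $|\nabla\Psi_r(\vartheta)|\le C|\vartheta|^3$. So
\begin{equation}\label{eq:gram}
dQ=\big(-\Gamma(Q)Q-Q\Gamma(Q)+2\tau I+O(S)\big)dt+dM,
\end{equation}
where $M$ is a martingale with quadratic variation $O(T)$ per unit time.

Without the terms $O(S)$ and $dM$, Eq.~\eqref{eq:gram} reads $\dot Q=-2(\nabla\Phi\,Q+Q\,\nabla\Phi)$, where
\[
\Phi(Q)=\tfrac12\E(y-b(Q)\cdot x)^2+\tfrac\gamma2\tr Q-\tfrac\tau2\log\det Q .
\]
This function is strictly convex, with compact sublevel sets in the positive definite cone, and $\dot\Phi=-4\tr(\nabla\Phi\,Q\,\nabla\Phi)$. So the solution from $v_0I$ converges to the minimizer $Q_\tau$. We have $\tr Q\ge2|b(Q)|$, with equality for exactly one $Q\ge0$ for each value of $b(Q)$. Hence, as $\tau\to0$,
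\[
Q_\tau\to Q_*=P_*\omega\omega^\top,\qquad\omega=(1,e)/\sqrt2 .
\]
The optimality of $b_*$ says that $\E[(y-b_*\cdot x)x]=\gamma e$. Therefore $\Gamma_*=\Gamma(Q_*)$ annihilates $\omega$ and is at least $\gamma$ on $\omega^\perp$.

The linearization of the equation at $Q_*$, for $\tau=0$, is stable. Its block on $\omega^\perp\otimes\omega^\perp$ is autonomous and decays at rate at least $2\gamma$. The perturbations $\delta Q=\omega\chi^\top+\chi\omega^\top$ form an invariant subspace, on which
\[
\chi\cdot\dot\chi=-\chi\cdot\Gamma_*\chi-P_*\,\E\big(b(\delta Q)\cdot x\big)^2 .
\]
This is negative for $\chi\ne0$, because $\E(e\cdot x)^2>0$. In particular $Q_\tau-Q_*=O(\tau)$.

On a fixed time interval, and while $Q$ is bounded, Gr\"onwall's inequality in Eq.~\eqref{eq:neuron} gives $\max_j|\vartheta_j|\to0$ and $S\to0$ in probability as $n\to\infty$. So $Q$ follows the deterministic equation on that interval. There is therefore a time $t_0=t_0(\tau)$ such that, with probability tending to one, $t_*>t_0$, $S(t_0)=o(1)$ and $|Q(t_0)-Q_*|\le C\tau$.

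\textit{Step 2: reduction to a sphere}. Write $\vartheta_j=p_j\omega+\vartheta_j^\perp$, with $\vartheta_j^\perp\perp\omega$. Norms $|\cdot|_4$ are taken over the neuron index $j$. On a unit time interval, and while $Q$ is bounded, the increments of $M$ and the $\ell^4$ norms of the increments of $(\sqrt{2T}B_j)_j$ are at most $\tau^{0.9}$, except with probability $Ce^{-cn\tau^{0.8}}$. For small $\tau$, a union bound covers all times up to $e^{(V_c+1)N}$. From now on we stop the process at $t_*$ or when one of these bounds first fails.

Before that time $S\le\tau^{4/3}$, that is, $|\vartheta|_4\le\tau^{1/3}$. Apply variation of constants to the stable equation \eqref{eq:gram}, and then to the component of Eq.~\eqref{eq:neuron} in $\omega^\perp$. For $t\ge t_0$ this gives
\begin{equation}\label{eq:tube}
|Q-Q_*|+\|\Gamma_r-\Gamma_*\|\le C\tau^{0.9},\qquad|\vartheta^\perp|_4\le C\tau^{0.9}.
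\end{equation}
The component along $\omega$ is $dp=(\lambda_tp+F)dt+\sqrt{2T}\,d\beta$. Here $\lambda_t=-\omega\cdot\Gamma_r\omega$ is a scalar, $\beta$ is a Brownian motion in $\R^n$, and
\[
F_j=-\omega\cdot\Gamma_r\vartheta_j^\perp+\omega\cdot\nabla\Psi_r(\vartheta_j)
=4Kp_j^3+O\big((\tau^{0.9}+|\vartheta_j|^2)|\vartheta_j^\perp|+\tau^{0.9}|\vartheta_j|^3+|\vartheta_j|^5\big).
\]
Thus $|F-4Kp^3|_4\le C\tau^{1.55}$. Also $|p\cdot F|\le C(\tau^{1.8}+S)\le C\tau^{4/3}$, because $\sum_jp_j\vartheta_j^\perp$ is a block of $Q-Q_*$.

Normalizing removes $\lambda_t$. By It\^o's formula, $\hat p=p/|p|$ satisfies
\[
d\hat p=\frac{I-\hat p\hat p^\top}{|p|}\big(F\,dt+\sqrt{2T}\,d\beta\big)-\frac{(n-1)T}{|p|^2}\,\hat p\,dt .
\]
By Eq.~\eqref{eq:tube}, $|p|^2=P_*+O(\tau^{0.9})$. Put $u=\sqrt{P_*/\tau}\,\hat p$ and $s=\tau(t-t_0)$. Then $|u|_4\le C\tau^{-1/6}$ and
\begin{equation}\label{eq:reduced}
du_j=\big(-V'(u_j)+\epsilon_j\big)ds+dM_j,\qquad|\epsilon|_4\le C\tau^{1/20},\qquad\frac{d\langle M_j\rangle}{ds}=\frac2N\big(1+O(\tau^{2/3})\big).
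\end{equation}
The covariance matrix of the martingale $(M_j)_j$ is at most $(3/N)I$ per unit time. At $s=0$ we have $|u|_4=o(1)$ as $n\to\infty$.

\textit{Step 3: lower bound}. Fix a small $\rho>0$, and then take $\tau$ small. Put $u_1=u_c-\rho$ and $\phi(u)=e^{(1-\rho)NV(u)}$. For $|u_j|\le u_1$, the drift of $\phi(u_j)$ is
\[
(1-\rho)N\phi\,\big(-\rho V'^2+O(\tau^{1/20})+O(1/N)\big).
\]
It is negative for $\rho\le|u_j|\le u_1$, and at most $CNe^{NV(\rho)}$ for $|u_j|\le\rho$. By optional stopping, the probability that some $|u_j|$ reaches $u_1$ by time $s$ is at most
\[
n(1+CNs)\exp\big(NV(\rho)-(1-\rho)NV(u_1)\big).
\]
For small $\rho$ this tends to zero at $s=e^{(V_c-\delta)N}$.

It remains to exclude that $S$ reaches $\tau^{4/3}$ while all $|u_j|\le u_1$. In that region $u_jV'(u_j)\ge c_\rho u_j^2$ with $c_\rho>0$. Let $Y=(1+|u|_4^4)^{1/4}$. Its quadratic variation is at most $3/N$ per unit time. Its It\^o correction is $O(|u|^2/N)=O(1/(N\tau))$, which tends to zero with $n$. By Eq.~\eqref{eq:reduced} and H\"older's inequality, its drift is bounded above, and it is at most $-c_\rho$ when $Y\ge2$. So for a small $c'>0$ the drift of $e^{c'NY}$ is at most $CNe^{2c'N}$. With probability tending to one, $Y$ stays below $2+(V_c+1)/c'$ up to time $s=e^{V_cN}$. With Eq.~\eqref{eq:tube} this gives $S\le C_\rho\tau^2<\tau^{4/3}$. Hence $t_*\ge e^{(V_c-\delta)N}$ with probability tending to one.

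\textit{Step 4: upper bound}. Let $\tilde V(u)=V(u)+\rho u$. Let $\phi$ now be the even $C^2$ function with $\phi(0)=0$ and
\[
\phi'(u)=N\int_0^ue^{N(\tilde V(u)-\tilde V(w))}dw\qquad(u\ge0).
\]
Then $\phi''=N+N\tilde V'\phi'$ for $u\ge0$. Fix one neuron $j$, and write $d\langle M_j\rangle/ds=2A/N$. For $u_j\ge0$ the drift of $\phi(u_j)$ is
\[
A+\phi'(u_j)\big(A\rho+(A-1)V'(u_j)+\epsilon_j\big).
\]
We have $A-1=O(\tau^{2/3})$ and $V'(u_j)=O(\tau^{-1/2})$, so this drift is at least $1/2$ for small $\tau$. The case $u_j\le0$ is symmetric.

On the range $|u_j|\le C\tau^{-1/6}$,
\[
\phi\le CN\tau^{-1/3}\exp\Big(N\sup_{0\le w\le u}\big(\tilde V(u)-\tilde V(w)\big)\Big)\le CN\tau^{-1/3}e^{N(V_c+C\rho)} .
\]
By optional stopping, the expected duration of the stopped process, in the time $s$, is at most twice this bound. Choose $C\rho<\delta$. By Markov's inequality the process stops before $t=e^{(V_c+\delta)N}$ with probability tending to one. By Step 2 it then stops because it reaches $t_*$, except with vanishing probability. $\square$

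\end{document}
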